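# MARKOVIAN DECISION PROCESSES WITH UNCERTAIN REWARDS: THE FOUR ORDERS OF THE COST OF LEARNING UNDER INDEPENDENT BETA PRIORS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

I. Introduction and Review of Literature
II. The Decision Process and Its Search Problem
III. The First Term of the Value
IV. Processes in Which Recall Has Value
V. The Four Orders of the Second Term
VI. Two Special Processes
VII. Literature Cited

## I. INTRODUCTION AND REVIEW OF LITERATURE

A decision maker steers a system through a finite set of states by choosing an alternative before every transition. The transition probabilities are known. Each transition pays one of two rewards, the chance of the larger reward is unknown, and the unknown chances have independent beta prior distributions. Rewards are discounted by a factor $\beta$, so that $T=1/(1-\beta)$ is the effective horizon. The largest expected sum of discounted rewards from a given initial state is the value $v$. This is the model of Wolf (19), who carried over to uncertain rewards the Bayesian theory that Martin (14) had developed for uncertain transition probabilities.

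Wolf observed that successive approximation of $v$ becomes impractical when $\beta$ is near one, and he sought bounds in terms of processes with known rewards. For known rewards this regime is well understood. Blackwell (3) showed that the value is a constant times $T$ plus a bounded term, whatever the chain structure. The present paper finds the corresponding statement for Wolf's model.

Sharp results on the cost of learning have generally assumed that every move can be undone. Lai (13) proved that the Bayes loss in a multi-armed bandit with a regular prior is asymptotic to a constant times $\log^2T$, and Atsidakou and others (1) gave finite-horizon bounds of that order. For a fixed unknown parameter, Graves and Lai (11), Boone and Maillard (5) and Boone (4) determined the logarithmic loss in controlled chains under recurrence or communication assumptions. Fruit, Pirotta and Lazaric (10) gave bounds in terms of the communicating part of a more general process.

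When moves are irreversible, the loss relative to a decision maker who knows the rewards can be of order $T$. That comparison then fails to identify even the first term of $v$. Rosenberg, Solan and Vieille (17) proved that $v/T$ converges in partially observed problems with finitely many hidden states. The order of the second term under an arbitrary chain structure appears not to have been determined.

The main result, Theorem 5.2, determines it for every process of Wolf's kind, with any chain structure and any positive beta parameters. The ratio $v/T$ tends to the value $G$ of a search problem. The searcher travels among the regions in which it is possible to remain forever, is told the best long-run average reward of a region on first entering it, and finally settles in one. Let $G^0\le G$ be the value when a region, once left, is credited only with its least possible average reward. Then, for a fixed process and $\beta\to1$:

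- If $G>G^0$, then $GT-v$ is of exact order $\sqrt T$.
- If $G=G^0$, then $GT-v$ is bounded, or of exact order $\log T$, or of exact order $\log^2T$. A criterion separates these three cases.

All four cases occur, and nothing lies between $\log^2T$ and $\sqrt T$. In particular the order $T^{1/3}$, familiar from Chernoff's problem (6) of costly sampling before an irreversible choice, never occurs. The gap depends on independence. If different transitions may share a parameter, infinitely many powers of $T$ occur (Theorem 6.2). The constants in these results depend on the process, and the coefficient of $\sqrt T$ is calculated only for one family of examples (Theorem 6.1).

Several tools are borrowed. The regions are the end components of de Alfaro (7). Search with uncertain recall was studied by Karni and Schwartz (12). The square-root balance between sampling cost and estimation error is classical; see Bickel and Yahav (2). Acting on a posterior draw is due to Thompson (18), and the regression used in Theorem 3.2 is a known property of the beta-binomial Gibbs sampler (8). Theorem 5.1 adapts the argument of Lai (13) and the elimination method of Even-Dar, Mannor and Mansour (9). Theorem 6.2 follows the pattern of the batched bandit bounds of Perchet and others (15). The central new step is Theorem 4.1, which shows that a valuable return to a region always entails, with positive probability, a decision that depends finely on that region and must be made while away from it.

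Chapter II constructs the search problem, and Chapter III shows that it gives the first term of the value. Chapter IV treats the case $G>G^0$. Chapter V completes the classification, and Chapter VI examines two special processes.

## II. THE DECISION PROCESS AND ITS SEARCH PROBLEM

### A. Notation

A transition $e=(i,k,j)$ is a move of positive probability from state $i$ to state $j$ under alternative $k$. After an affine change of scale all rewards lie in $[0,1]$. The mean reward of $e$ is

$$r_e(\theta)=a_e+b_e\theta_e,\qquad b_e\ge0,$$

where $\theta_e$ is the chance of the larger reward. Call $e$ uncertain if $b_e>0$. The parameters of the uncertain transitions form a vector $\theta$ in a unit cube. They are independent, and $\theta_e$ is beta distributed with parameters $s_e>0$ and $t_e-s_e>0$.

The initial state is fixed. Strategies may be randomized and may depend on the whole history. The symbols $E_\theta,P_\theta$ are conditional on $\theta$, while $E,P$ include the average over the prior. Unit vectors are written $\mathbf 1_e$. The letters $c,K$ denote positive constants that may change from line to line and do not depend on $T$ or on the strategy. Always $T\ge3$.

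One standard estimate will be used repeatedly. Let $\theta,\theta'$ differ only in coordinate $e$, by $\delta$, with both values in a fixed compact subinterval of $(0,1)$. A part of the history containing at most $n$ rewards from $e$ is a function of $n$ Bernoulli trials and of randomness having the same law under both parameters. The Kullback-Leibler divergence and total variation distance between its two laws therefore satisfy

$$\mathrm{KL}\le Kn\delta^2,\qquad \mathrm{TV}\le K\delta\sqrt n. \tag{2.1}$$

### B. Components and Their Gains

An end component is a nonempty set of state-alternative pairs whose transitions stay among its states and connect each of those states to every other. The maximal end components have disjoint sets of states and will simply be called *components*. A pair is *internal* if it belongs to a component and *external* otherwise. A *node* is a component or a state belonging to no component.

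**Theorem 2.1.** Under every strategy the expected number of external moves is at most $K$. There is $p_0\in(0,1]$ such that, when an external pair is used at a node, the probability of ever being at that node again is at most $1-p_0$.

Proof. Suppose that every node of a nonempty set has an external pair whose successors all lie in the set. Choose one such pair at each node and take a recurrent class of the resulting chain on nodes. The chosen pairs of this class, together with its components, form an end component containing an external pair. This is impossible.

Thus every nonempty set has a node all of whose external pairs may leave the set. Removing such nodes one at a time orders the nodes so that each external pair may lead to an earlier node. Let $p$ be the least positive transition probability and $N$ the number of states. From any point, with probability at least $p_0=p^N$, all remaining external moves lead to earlier nodes. Both assertions follow. Q.E.D.

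A *rule* $x$ in a component $m$ is a recurrent class of a deterministic stationary choice of internal pairs. Let $x_e$ be its long-run frequency of transition $e$. The gains of the rule and of the component are

$$g_x(\theta)=\sum_ex_er_e(\theta),\qquad g_m(\theta)=\max_{x\text{ in }m}g_x(\theta).$$

To *follow* $x$ means to travel within $m$ to its class and then use its alternatives. Observing every transition of a rule, or of a component, $n$ times takes at most $Kn$ expected steps.

A component is a communicating process, so its average reward optimality equation has a solution; see Puterman (16, Chapters 8 and 9). Applying the equation along a quickest route between two states bounds the span of that solution uniformly in the rewards. Let $e_1,e_2,\dots$ be successive internal transitions in $m$, and let $\zeta$ be a stopping time of finite mean. Optional stopping gives, for every strategy and all $\theta,\theta'$,

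$$E_\theta\sum_{h=1}^{\zeta}\,[g_m(\theta')-r_{e_h}(\theta')]\ge-K_0. \tag{2.2}$$

If the strategy follows $x$, the corresponding equation for $x$ gives

$$E_\theta\sum_{h=1}^{\zeta}\,[g_x(\theta)-r_{e_h}(\theta)]\le K_0. \tag{2.3}$$

The gains of different components are independent. Let $[\underline g_m,\bar g_m]$ be the range of $g_m$. Since $g_m$ is a maximum of finitely many affine functions, its law has no atom above $\underline g_m$. Moreover, for each $\eta>0$,

$$P(g_m\in I)\ge c(\eta)|I|\quad\text{for every interval } I\subset[\underline g_m+\eta,\ \bar g_m-\eta]. \tag{2.4}$$

To verify this, take a small $\kappa>0$, start with all coordinates in $[\kappa,2\kappa]$, and increase them together by $u\in[0,1-3\kappa]$. The gain passes from below $I$ to above $I$ at speed at most one. The prior density is bounded below on the region swept out, and Fubini's theorem gives (2.4).

### C. The Search Problem

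A searcher moves on the nodes, beginning at the node of the initial state. On the first entry to a component $m$, its gain $\gamma_m=g_m(\theta)$ is revealed. Such an entry is an *arrival*. It is denoted by $(m,\gamma)$, where $\gamma$ lists the gains of the components visited earlier. Starting in a component counts as an arrival.

At any node the searcher may use any of its external pairs. At a component $m$ he may instead *settle*, which ends the search with payoff $\gamma_m$. There are no other payments and no discounting. A search policy may use additional information, provided that given the past each move has its prescribed law and each unrevealed gain has its prior law.

The proof of Theorem 2.1 applies to search policies, so ordinary dynamic programming is valid. Let $\Phi$ be the optimal expected payoff as a function of the node and the revealed gains. Let $G$ be the optimal expected payoff at the start, before anything is revealed. The *gap* of an option is $\Phi$ minus the payoff expected from taking that option and continuing optimally. If $\Gamma$ is the expected sum of the gaps incurred by a policy, its expected payoff is $G-\Gamma$.

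At a component $m$ with gain $z$ and other revealed gains $\gamma$, write

$$\Phi(m,\gamma,z)=\max\{z,\ U(m,\gamma,z)\},$$

where $U$ is the value of the best external pair. These functions are defined for all real values of the revealed gains.

**Theorem 2.2.** If $m$ has an external pair, the equation $U(m,\gamma,z)=z$ has a unique solution $z=\lambda_m(\gamma)$. The functions $\Phi$, $U$ and $\lambda_m$ are convex, continuous and nondecreasing in the gains, and

$$\Phi-z\ge p_0(\lambda_m-z)^+,\qquad \Phi-U\ge p_0(z-\lambda_m)^+. \tag{2.5}$$

Proof. With its behavior held fixed, a continuation has expected payoff $a+\sum_lq_l\gamma_l+qz$, where $q_l$ and $q$ are the probabilities of settling in $l$ and $m$. Both $\Phi$ and $U$ are suprema of such functions. For those defining $U$, Theorem 2.1 gives $q\le1-p_0$. Hence $U-z$ decreases in $z$ at rate at least $p_0$, which gives the unique solution and (2.5). Finally, $\lambda_m$ is the supremum of the affine functions $(a+\sum_lq_l\gamma_l)/(1-q)$. Q.E.D.

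If $m$ has no external pair, put $U=\lambda_m=-\infty$. Write $\partial_l\lambda_m$ for the right derivative in $\gamma_l$. For each fixed set of other components, the following two events have prior probability zero:

$$\{\gamma_l=\lambda_l,\ \gamma_l>\underline g_l\},\qquad \{\lambda_m=\underline g_m,\ \partial_l\lambda_m>0,\ \gamma_l>\underline g_l\}. \tag{2.6}$$

Indeed, given the other gains, each event allows at most one value of $\gamma_l$, and that value is not an atom.

### D. The Forgetful Problem

The *forgetful problem* differs from the search problem in one respect. As soon as an external pair is used at $m$, the gain $\gamma_m$ is replaced permanently by $\underline g_m$. Call its value $G^0$. Apart from a gain that has just been revealed, its state consists only of the node and the set $S$ of visited components. At an arrival in $m$ its value is $\max\{\gamma_m,\lambda^0(m,S)\}$, for a constant $\lambda^0(m,S)$.

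A search policy *recalls* $m$ if it settles in $m$ after having used an external pair there, and $\gamma_m>\underline g_m$. The payoffs in the two problems differ exactly when recall occurs. Thus $G^0\le G$, with equality if and only if some optimal search policy almost surely does not recall.

## III. THE FIRST TERM OF THE VALUE

It is convenient to change the timing of the decision process. From now on external moves take no time and pay nothing, and after each internal step the process terminates with probability $1/T$. Termination is equivalent to discounting the internal steps. On a path with $X$ external moves the change alters the discounted reward by at most $X+T(1-\beta^X)\le2X$. By Theorem 2.1 it alters the expected reward of every strategy by at most $K$.

For a strategy $\sigma$ put

$$D(\sigma)=GT-E(\text{total reward}),\qquad D=\inf_\sigma D(\sigma).$$

Then $D$ differs from $GT-v$ by at most $K$.

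Every strategy induces a search policy, which makes the same external moves and settles in the component where termination occurs. Let $\Gamma$ be the expected sum of its gaps. Writing $g$ for the gain of the current component, define the *study cost*

$$W=E\sum_{\text{internal steps}}(\Phi-g).$$

This is the cost of time spent in components that a searcher who knew the gains of the visited components would leave at once. A *sojourn* is a run of internal steps, possibly empty, ending with an external move or with termination.

**Theorem 3.1.** For every strategy,

$$D(\sigma)=T\Gamma+E\sum_{\text{internal steps}}(g-r_e(\theta)), \tag{3.1}$$

and consequently

$$D(\sigma)+K\ge T\Gamma\ge W. \tag{3.2}$$

Proof. Condition at each step on the history and on the parameters of the visited components. The unvisited components retain their prior laws. Consider the quantity that equals $T\Phi$ before termination and zero afterward. Its expected decrease is $\Phi$ at an internal step, and $T$ times the gap at an external move. Hence

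$$GT=E\sum_{\text{internal}}\Phi+T\,E\sum_{\text{external}}\text{gap}.$$

Each internal step is the last with probability $1/T$, so $W$ is $T$ times the expected gap of settling. This proves (3.1) and $W\le T\Gamma$. By (2.2), each sojourn contributes at least $-K_0$ in conditional expectation to the last term of (3.1). The expected number of sojourns is bounded, and (3.2) follows. Q.E.D.

**Theorem 3.2.** Let $\tilde\theta$ be drawn from the posterior distribution given $n$ observations of each uncertain transition. Then $\tilde\theta$ has the prior law. If a rule $x$ is determined by $\tilde\theta$ and by randomness independent of $(\theta,\tilde\theta)$, then

$$|E\,g_x(\theta)-E\,g_x(\tilde\theta)|\le K/n.$$

Proof. The pair $(\theta,\tilde\theta)$ is exchangeable, and $E(\tilde\theta_e\mid\theta)=(s_e+n\theta_e)/(t_e+n)$. Therefore

$$E(\theta_e\mid\tilde\theta)=\frac{s_e+n\tilde\theta_e}{t_e+n},$$

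which is within $t_e/n$ of $\tilde\theta_e$. The assertion follows because $g_x$ is affine with bounded coefficients. Q.E.D.

**Theorem 3.3.** For every process of Chapter II, $-K\le D\le K\sqrt T$. In particular $v/T\to G$.

Proof. The lower bound is contained in (3.2).

For the upper bound, on each arrival observe every uncertain transition of the component $n$ times. Draw its coordinates of $\tilde\theta$ from the posterior given the first $n$ observations, and report $g_m(\tilde\theta)$ to an optimal search policy. Make the external moves which that policy requests. When it settles, follow a rule $x$ that is best for $\tilde\theta$ in that component.

Imagine the observations and draws generated in advance for all components, and ignore termination in defining $x$. Then $x$ depends only on $\tilde\theta$ and on the randomness of the external moves, and $E\,g_x(\tilde\theta)=G$. The expected number of steps before settling is at most $Kn$. By (2.3) and Theorem 3.2 the expected reward is at least $T(G-K/n)-Kn$. Take $n=\lceil\sqrt T\rceil$. Q.E.D.

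## IV. PROCESSES IN WHICH RECALL HAS VALUE

Call an arrival $(m,\gamma)$ *critical* if

$$\underline g_m<\lambda_m(\gamma)<\bar g_m$$

and some earlier component $l$ has $\gamma_l>\underline g_l$ and $\partial_l\lambda_m(\gamma)>0$. At such an arrival the choice between staying and leaving may be close, and it depends on a gain about which nothing more can be learned before the choice is made.

**Theorem 4.1.** An optimal search policy that almost surely makes no critical arrival almost surely does not recall.

Proof. After almost every history the continuation of the policy is optimal. If that continuation begins with an external pair at a component, its affine payoff function from the proof of Theorem 2.2 lies below $U$ and touches $U$ at the actual gains.

Suppose that recall has positive probability. Let $j$ be the largest number for which the $j$th component visited is recalled with positive probability. Fix a path on which this happens, outside the null sets appearing below, and call that component $l$.

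It will first be shown that, at each arrival $(m,\gamma)$ on this path after the arrival in $l$,

$$\Phi(m,\gamma,\cdot)\ \text{ is constant on }\ [\underline g_m,\bar g_m]. \tag{4.1}$$

Write $\lambda=\lambda_m(\gamma)$. By the choice of $j$, the conditional probability of recalling $m$, computed just before its gain is revealed, is zero. Hence for almost every possible gain $z$ with $\underline g_m<z<\lambda$, the policy leaves $m$ and never settles there. At such a $z$ the nondecreasing function $U(m,\gamma,\cdot)$ has a horizontal supporting line, so it is constant to the left of $z$. By (2.4) and continuity, $\Phi(m,\gamma,\cdot)$ is constant on $[\underline g_m,\min(\lambda,\bar g_m)]$.

To obtain (4.1) it remains to exclude $\lambda<\bar g_m$. The path leaves $m$, so the actual gain $z_0$ is at most $\lambda$. If $\lambda<\bar g_m$, the constancy just proved gives $U(m,\gamma,z_0)=\lambda$. The continuation settles in $l$ with some probability $q>0$. Since $\lambda_m(\gamma+\epsilon\mathbf 1_l)\ge\lambda\ge z_0$ for $\epsilon>0$,

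$$\lambda_m(\gamma+\epsilon\mathbf 1_l)\ge U(m,\gamma+\epsilon\mathbf 1_l,z_0)\ge\lambda+q\epsilon.$$

Thus $\partial_l\lambda_m(\gamma)>0$. If $\lambda>\underline g_m$ the arrival is critical, and if $\lambda=\underline g_m$ it belongs to the second null event of (2.6). This proves (4.1).

Now let $\omega$ denote a state of the search problem, that is, a node together with all revealed gains. Let $\bar\omega$ be obtained by raising to $\bar g_m$ the gain of every component $m$ first visited after $l$. It will be established inductively that

$$\Phi(\omega)=\Phi(\bar\omega) \tag{4.2}$$

along the path, beginning with the state $\omega_0$ just after the arrival in $l$. At $\omega_0$ there is nothing to raise.

Suppose that (4.2) holds and the path uses an external pair. That pair is optimal at $\omega$. Its value at $\bar\omega$ is no smaller by monotonicity, and no larger by (4.2). Raising the gains therefore leaves the value at each of its successors unchanged. If the successor is not a new component, this is (4.2) at the next state.

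If the successor is a new component $m$, the conclusion is that $\Phi(m,\gamma,z)=\Phi(m,\bar\gamma,z)$ for almost every $z$, where $\bar\gamma$ denotes the raised gains. By continuity this holds at $z=\bar g_m$. Using (4.1),

$$\Phi(m,\gamma,z_0)=\Phi(m,\gamma,\bar g_m)=\Phi(m,\bar\gamma,\bar g_m),$$

which again is (4.2).

At the final state $\omega$ the policy settles in $l$, so $\gamma_l=\Phi(\omega)=\Phi(\bar\omega)$. Also $\Phi(\bar\omega)\ge\Phi(\omega_0)$. Indeed, a searcher who knows that certain components have their largest possible gains can imitate a searcher who has not yet visited them, by drawing fictitious gains, and will receive at least as much. Finally, the policy left $l$ at $\omega_0$ and $\gamma_l>\underline g_l$, so (2.5) and (2.6) give $\Phi(\omega_0)>\gamma_l$. This is a contradiction. Q.E.D.

The policies induced by good strategies are only nearly optimal. The next theorem passes from optimal to nearly optimal policies without any assumption about ties.

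**Theorem 4.2.** Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be measurable sets of arrivals with union $\mathcal A$. Suppose that every optimal search policy makes an arrival in $\mathcal A$ with positive probability. Then there are $j$ and $c>0$ such that every search policy satisfies

$$\Gamma+P(\text{an arrival in }\mathcal A_j)\ge c.$$

Proof. Charge a policy its gaps and one unit for each arrival in $\mathcal A_j$. The least expected charge $V_j$, as a function of the state, satisfies the optimality equation, increases with $j$, and is bounded uniformly in $j$. Each state has finitely many options, so by monotone convergence $\lim V_j$ satisfies the optimality equation for the set $\mathcal A$. A policy attaining the minimum in that equation has expected charge $\lim V_j$. By hypothesis this is positive at the start, and hence so is some $V_j$. The number of arrivals is bounded, and the assertion follows. Q.E.D.

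**Theorem 4.3.** If $G>G^0$, every strategy satisfies

$$(W+1)\,(D(\sigma)+K)\ge cT. \tag{4.3}$$

Consequently $D\ge c\sqrt T$ for large $T$.

Proof. By (3.2) it suffices to prove $\Gamma\ge c/(W+1)$. It may be assumed that $\Gamma$ is smaller than a suitable constant.

Every optimal search policy recalls with positive probability. By Theorem 4.1 it makes a critical arrival with positive probability. Theorem 4.2 therefore gives $\eta>0$ such that the induced policy, with probability at least $\eta-\Gamma$, makes an arrival for which

$$\underline g_m+\eta\le\lambda_m(\gamma)\le\bar g_m-\eta,\qquad \partial_l\lambda_m(\gamma)\ge\eta,\qquad \gamma_l>\underline g_l \tag{4.4}$$

for some earlier component $l$.

The first step is to bound the time spent in $l$. Choose $\kappa>0$ so that, outside a set of prior probability $\eta/8$, every parameter lies in $[\kappa,1-\kappa]$ and every gain above its minimum is at distance at least $\kappa$ from each of its finitely many thresholds. This is possible by (2.6).

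Outside that set, consider a sojourn in $l$ that ends with an external move. By (2.5), either that move has gap at least $p_0\kappa$, or every step of the sojourn has $\Phi-g\ge p_0\kappa$. A gap of this size occurs with probability at most $\Gamma/(p_0\kappa)$. The number of steps with $\Phi-g\ge p_0\kappa$ exceeds

$$n=\lceil 8(W+1)/(p_0\kappa\eta)\rceil$$

with probability at most $\eta/8$. For small $\Gamma$, then, with probability at least $\eta/4$ all parameters lie in $[\kappa,1-\kappa]$ and an arrival satisfying (4.4) occurs after at most $n$ steps in $l$.

Since $\gamma_l>\underline g_l$, a best rule in $l$ uses some uncertain transition $e$. There are finitely many choices of $m$, $l$, $e$ and the visited set $S$. For one of them,

$$E\big[\,1_{\Theta}(\theta)\,P_\theta(F)\,\big]\ge c_1>0. \tag{4.5}$$

Here $F$ is the event of arriving in $m$ with visited set $S$ after at most $n$ uses of $e$. The set $\Theta$ consists of those $\theta$ for which (4.4) holds, $\theta_e\in[\kappa,1-\kappa]$, and a best rule in $l$ uses $e$. Neither $\Theta$ nor $P_\theta(F)$ depends on the parameters of $m$.

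The second step compares two parameter values. Put $\delta=\epsilon/\sqrt n$, where $\epsilon\le\kappa/2$ is a small constant. For $\theta\in\Theta$ let $\theta'=\theta+\delta\mathbf 1_e$, and let $\lambda,\lambda'$ be the corresponding thresholds for $m$. The gain of $l$ is larger at $\theta'$ by at least $c\delta$. Convexity and (4.4) give

$$\lambda'\ge\lambda+3c_2\delta,$$

where $c_2$ is taken small enough that $3c_2\delta\le\eta/2$. By (2.4), the parameters of $m$ satisfy

$$\lambda+c_2\delta\le g_m\le\lambda+2c_2\delta \tag{4.6}$$

with conditional probability at least $c\delta$.

Suppose that (4.6) holds. On $F$, the first sojourn in $m$ ends with an external move or with termination. By (2.5), the former has gap at least $p_0c_2\delta$ under $\theta$, and the latter has gap at least $p_0c_2\delta$ under $\theta'$. Transition $e$ is not observed during this sojourn. If $\Gamma(\theta)$ denotes the expected sum of gaps given $\theta$, (2.1) yields

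$$\Gamma(\theta)+\Gamma(\theta')\ge p_0c_2\delta\,\big(P_\theta(F)-K\epsilon\big)^+.$$

Integrate over the $\theta\in\Theta$ that satisfy (4.6). The prior densities at $\theta$ and $\theta'$ have a bounded ratio, so (4.5) gives

$$K\Gamma\ge c\delta^2(c_1-K\epsilon).$$

For small $\epsilon$ this is $\Gamma\ge c/n$, which proves (4.3). The last assertion follows from $W\le D(\sigma)+K$. Q.E.D.

**Corollary 4.4.** Suppose that $G>G^0$. For large $T$, the study cost of every optimal strategy lies between $c\sqrt T$ and $K\sqrt T$. Strategies whose study cost is $O(\log^2T)$ fall short of the value by at least order $T/\log^2T$.

Proof. Combine (3.2), Theorem 3.3 and (4.3). Q.E.D.

## V. THE FOUR ORDERS OF THE SECOND TERM

### A. One Component with a Retirement Option

Confine the process to a component $m$, and allow the decision maker to retire at any time for a payment $T\lambda$. Here $\lambda\in[0,1]$, or $\lambda=-\infty$ if retirement is not offered. Put $\hat g=\max(g_m,\lambda)$. If $\zeta$ is the number of steps taken, the loss relative to $T\hat g(\theta)$ is

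$$\rho(\theta)=(\hat g-g_m)E_\theta\zeta+T(\hat g-\lambda)P_\theta(\text{retire})+E_\theta\sum_{h=1}^{\zeta}(g_m-r_{e_h}). \tag{5.1}$$

The middle term is omitted when retirement is not offered. Let $R_m(\lambda)$ be the least value of $E\rho(\theta)$. By (2.2), $\rho\ge-K_0$.

The *pieces* of $\hat g$ are the distinct affine functions that agree with it on a nonempty open subset of the cube. The *type* of $(m,\lambda)$ is

- 0 if there is one piece;
- 1 if there are several pieces and all depend on the same set of coordinates;
- 2 otherwise.

**Theorem 5.1.** If $(m,\lambda)$ has type $\tau$, then $R_m(\lambda)\le K\log^\tau T$, with $K$ independent of $\lambda$. When $\lambda\le\underline g_m$, this bound is attained without retiring. If $\tau\ge1$, then also $R_m(\lambda)\ge c(\lambda)\log^\tau T$ for large $T$.

Proof. Represent each piece by a rule where possible, and otherwise by retirement. Write $\Delta_x=\hat g-g_x$ for a piece $x$. By (2.3), a period of following $x$ loses at most $K_0$ plus $\Delta_x$ times its expected length. For type 0, adopt the single piece at once.

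*Upper bound for type 1.* Every piece supplies observations of all the relevant coordinates. In round $j$, follow the current piece until each relevant transition has been observed $2^j$ new times. Draw $\tilde\theta$ from the posterior given these observations alone, and change to a piece $x$ that is best for $\tilde\theta$. Theorem 3.2 gives $E\Delta_x\le K2^{-j}$, so the next round has bounded expected loss. Once $2^j\ge T$, keep the chosen piece. The total loss is at most $K\log T$.

*Upper bound for type 2.* Use rounds $j=0,1,\dots$ as long as $4^j\le T$. Initially all pieces survive. In round $j$ put $\delta=2^{-j}$, and follow each surviving nonconstant piece until each of its uncertain transitions has been observed $n=\lceil6\delta^{-2}\log T\rceil$ new times. Let $\hat\theta_e$ be the mean of the first $n$ trials of $e$ in the round, and put

$$I_e=\{u\in[0,1]:|u-\hat\theta_e|\le w(u)\},\qquad w(u)=\delta\sqrt{u(1-u)}+\delta^2.$$

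Discard a piece if another survivor exceeds it throughout the product of these sets. After the last round adopt any survivor.

By Bernstein's inequality, $\theta_e\in I_e$ in every round except on an event of probability $K/T$. Outside that event a best piece $y$ is never discarded. Also every $u\in I_e$ satisfies $|u-\theta_e|\le5w(\theta_e)$, because $w(u)\le w(\theta_e)+\delta^2/2+|u-\theta_e|/2$. Hence a piece $x\ne y$ survives the round only if

$$0\le g_y-g_x\le Kw(\theta_e) \tag{5.2}$$

for some coordinate $e$ on which $g_y-g_x$ depends.

The expectation of $g_y-g_x$ over the event (5.2) is at most $K\delta^2$. To see this, fix the other coordinates, so that $|g_y-g_x|$ is a fixed positive multiple of $|\theta_e-u_0|$ for some real $u_0$. Where $\theta_e(1-\theta_e)\le K_1\delta^2$, the integrand is at most $K\delta^2$. Elsewhere, if $K_1$ is large, (5.2) forces $\theta_e(1-\theta_e)$ to be within a factor two of $a=u_0(1-u_0)$. On that part $|\theta_e-u_0|\le K\delta\sqrt a$ and the beta density is at most $K/a$, so the integral is again at most $K\delta^2$.

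It follows that each round has expected loss at most $K\log T$, and the final adoption has expected loss at most $K$. The total is at most $K\log^2T$.

*Lower bounds.* Replace retirement by a self-transition paying $\lambda$ at every state. This can only reduce the least loss, and (2.2) now holds with $\hat g$ in place of $g_m$.

The regions on which the pieces are maximal are convex polytopes, and any two are joined by a chain of regions with common facets. There are therefore adjacent pieces $x,y$ and an uncertain transition $e$ with $y_e>x_e$. For type 2 they can be chosen with $x_e=0$. Let $\theta^0$ range over a compact patch of their common facet inside the open cube, and put $\theta^\pm=\theta^0\pm\delta\mathbf 1_e$.

Let $\zeta$ be a stopping time no later than termination, and let $N_e$ count the uses of $e$ up to $\zeta$. Apply (2.2) at $\theta^0$ up to time $\zeta$, and at the true parameter afterward. This gives

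$$\rho(\theta^+)+K\ge\delta b_e\,E_{\theta^+}(y_e\zeta-N_e),\qquad
\rho(\theta^-)+K\ge\delta b_e\,E_{\theta^-}(N_e-x_e\zeta). \tag{5.3}$$

In what follows $\epsilon$ is a small constant and $KT^{-1/2}\le\delta\le c$, with $K$ large and $c$ small.

For type 1, stop after $n=\lfloor\epsilon\delta^{-2}\rfloor$ steps or at termination. Then $E\zeta\ge cn$. By (2.1), the two expectations of $N_e$ differ by at most $Kn\sqrt\epsilon$. Adding the inequalities (5.3) gives

$$\rho(\theta^+)+\rho(\theta^-)+K\ge c/\delta. \tag{5.4}$$

For type 2, put $n=\lceil\epsilon\delta^{-2}\log(T\delta^2)\rceil$, and stop at the $n$th use of $e$ or at termination. Let $F$ be the event of termination with fewer than $n$ uses. If $P_{\theta^-}(F)\le1/2$, then (5.3) gives $\rho(\theta^-)+K\ge c\delta n$. Otherwise the divergence bound in (2.1) gives

$$P_{\theta^+}(F)\ge\tfrac14e^{-Kn\delta^2}\ge c(T\delta^2)^{-1/2}.$$

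Since $E_{\theta^+}\zeta\ge TP_{\theta^+}(F)$ and $N_e\le n$, (5.3) then gives $\rho(\theta^+)+K\ge c\delta n$. In either case

$$\rho(\theta^+)+\rho(\theta^-)+K\ge c\,\delta^{-1}\log(T\delta^2). \tag{5.5}$$

The direction $\mathbf 1_e$ is transversal to the facet, and the prior density is bounded below near the patch. Integrating (5.4) or (5.5) over $\theta^0$ and $\delta$ proves the lower bounds. Q.E.D.

### B. The Classification

Give an arrival of the forgetful problem the type of $(m,\lambda^0(m,S))$. Let $\tau\in\{0,1,2\}$ be the least number such that some optimal policy for the forgetful problem almost surely makes only arrivals of type at most $\tau$.

**Theorem 5.2.** Let a Markovian decision process have finitely many states and alternatives, known transition probabilities, and Bernoulli rewards with an independent beta prior for each uncertain transition. Fix the initial state. There are positive constants $c,K$ such that, for all sufficiently large $T=1/(1-\beta)$,

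$$\begin{aligned}
c\sqrt T&\le GT-v\le K\sqrt T&&\text{if } G>G^0,\\
c\log^2T&\le GT-v\le K\log^2T&&\text{if } G=G^0,\ \tau=2,\\
c\log T&\le GT-v\le K\log T&&\text{if } G=G^0,\ \tau=1,\\
-K&\le GT-v\le K&&\text{if } G=G^0,\ \tau=0.
\end{aligned}$$

Proof. It suffices to prove these bounds for $D$. The first line follows from Theorems 3.3 and 4.3. Assume from now on that $G=G^0$.

*Upper bounds.* In the forgetful problem, charge a policy its gaps and one unit for each arrival of type greater than $\tau$. The least expected charge is zero. By dynamic programming it is attained by a policy that settles at an arrival exactly when $\gamma_m\ge\lambda^0(m,S)$, and whose other choices depend only on the node and $S$.

Carry out this policy as follows. At an arrival use the strategy of Theorem 5.1 with $\lambda=\lambda^0(m,S)$. If that strategy retires, travel to the external pair prescribed by the policy and continue. Retirement occurs only when $\lambda>\underline g_m$, in which case the policy itself leaves with positive probability. Thus no arrival of type greater than $\tau$ is met. If the policy settles in a component that it has previously left, follow a rule that is best at $\theta=0$. Its gain is at least $\underline g_m$ for every $\theta$.

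Between arrivals the expected number of traveling steps is bounded, so travel costs at most $K$. Induction on the number of unvisited components now shows that, from each state of the forgetful problem that is reached, the expected reward is at least $T$ times its value minus $K\log^\tau T$. Hence $D\le K\log^\tau T$.

*Lower bounds.* Theorem 3.3 covers $\tau=0$. Let $\tau\ge1$, and let $\mathcal A$ be the set of arrivals $(m,\gamma)$ of the search problem for which $(m,\lambda_m(\gamma))$ has type at least $\tau$.

Suppose that an optimal search policy almost surely avoids $\mathcal A$. Critical arrivals have type 2, so by Theorem 4.1 the policy does not recall. It is therefore optimal in the forgetful problem too, with the same payoff. At almost every one of its arrivals,

$$\Phi(m,\gamma,z)=\max\{z,\lambda^0(m,S)\}\qquad\text{for all } z\in[\underline g_m,\bar g_m].$$

The thresholds $\lambda_m(\gamma)$ and $\lambda^0(m,S)$ are then equal, or both at most $\underline g_m$, or both at least $\bar g_m$. In each case they give the same type. This contradicts the definition of $\tau$.

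Thus every optimal search policy makes an arrival in $\mathcal A$ with positive probability. Let $\mathcal A_j$ consist of the arrivals in $\mathcal A$ for which $R_m(\lambda_m(\gamma))\ge j^{-1}\log^\tau T$ whenever $T\ge j$. These sets increase to $\mathcal A$ by Theorem 5.1. Theorem 4.2 gives a fixed $j$ such that, for every strategy,

$$\Gamma+P(\text{an arrival in }\mathcal A_j)\ge c. \tag{5.6}$$

Return to (3.1), and add $K_0$ for every sojourn so that each has a nonnegative expected contribution. Given the past and the earlier gains, the parameters of a newly entered component have their prior law. The first sojourn there is a strategy for the problem of section A, with an external move counted as retirement. By (2.5) and (5.1), its contribution, including the gap of the move that ends it, is at least $p_0[R_m(\lambda_m(\gamma))+K_0]$. Consequently, for $T\ge j$,

$$D(\sigma)+K\ge p_0\,j^{-1}P(\text{an arrival in }\mathcal A_j)\log^\tau T.$$

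Together with $D(\sigma)+K\ge T\Gamma$ and (5.6), this gives $D+K\ge c\log^\tau T$. Q.E.D.

**Corollary 5.3.** Under the assumptions of Theorem 5.2, suppose that no two distinct components with nonconstant gains can each be reached from the other. Then $v=G^0T+O(\log^2T)$.

Proof. A critical arrival requires two such components $l$ and $m$, each reachable from the other. By Theorem 4.1, $G=G^0$. Q.E.D.

The three smaller orders all occur. A single uncertain self-transition has $\tau=0$. For $\tau=1$, let a transition with mean reward $\theta$ be followed by a choice of returning to its starting state in one step or in two, each return step paying $1/2$. The pieces are $(\theta+1/2)/2$ and $(\theta+1)/3$. For $\tau=2$, take two self-transitions with mean rewards $\theta$ and $1/2$. The remaining order is exhibited in the next chapter.

## VI. TWO SPECIAL PROCESSES

### A. Two Arms with an Uncertain Return

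The states are 0, 1 and 2, and the system starts in state 1. State 0 is absorbing and pays nothing. In state $i=1,2$ the decision maker may stay, receiving 1 with probability $\theta_i$ and 0 otherwise. The priors are independent and uniform. He may move from state 1 to state 2 with certainty. An attempt to move back succeeds with probability $p$ and otherwise leads to state 0. Moves pay nothing.

For $p=0$ and $p=1$, Theorem 5.2 gives the order $\log^2T$. For $0<p<1$, a searcher who leaves state 1 with gain $z$ expects

$$u(z)=E\max(\theta_2,pz)=(1+p^2z^2)/2.$$

He leaves when $z<z^*=1/(1+\sqrt{1-p^2})$, and $G=\int_0^1\max\{z,u(z)\}\,dz>5/8=G^0$.

**Theorem 6.1.** For this process and fixed $0<p<1$,

$$v=GT-B\sqrt T+o(\sqrt T),\qquad B=p\int_0^{z^*}\sqrt{z(1-z)(1-2z+p^2z^2)}\;dz.$$

Proof. Under an optimal strategy let $n$ be the length of the first sojourn, $M$ the event that it ends with a move, and $\pi_n$ the posterior of $\theta_1$ after $n$ observations. Given that history and $\theta_2=y$, the manner in which the first sojourn in state 2 ends is independent of $\theta_1$. The expected gap at its end is therefore at least

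$$L(\pi_n)=\int_0^1\min\Big\{E_{\pi_n}(p\theta_1-y)^+,\ E_{\pi_n}\big(y-p\max(\theta_1,y)\big)^+\Big\}\,dy>0.$$

By Theorem 3.1,

$$D+K\ge E\Big[1_M\Big(n\,(u(\theta_1)-\theta_1)^++TL(\pi_n)\Big)\Big]. \tag{6.1}$$

Since $\Gamma\to0$, the probability that $\theta_1<z^*$ and $M$ fails tends to zero. For the same reason $P(M,\ n\le n_0)\to0$ for every fixed $n_0$.

Along almost every infinite sequence of observations, the standardized beta posterior converges to the law of a standard normal variable $Z$. Rescale $y$ about $p$ times the posterior mean and apply Fatou's lemma. The result is

$$\liminf_{k\to\infty}kL(\pi_k)\ge p^2\theta_1(1-\theta_1)\int_{-\infty}^{\infty}E(Z-|x|)^+dx=\tfrac12p^2\theta_1(1-\theta_1).$$

The inequality of arithmetic and geometric means and a second use of Fatou's lemma in (6.1) give $\liminf D/\sqrt T\ge B$.

For the reverse inequality fix a positive continuous function $\phi$ on $[0,1]$. In state 1 use the strategy of Theorem 5.1 with $\lambda=z^*$. Because $u$ is increasing, the loss in this stage is at most the loss (5.1), which is $O(\log^2T)$. That bound also shows that retirement coincides with the event $\theta_1<z^*$ with probability tending to one.

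On retirement take $\lceil T^{1/3}\rceil$ observations, with mean $\hat z$, and then $\lceil\phi(\hat z)\sqrt T\rceil$ more. Let $\mu$ and $V$ be the resulting posterior mean and variance. Move to state 2 and use Theorem 5.1 with $\lambda=p\mu$, where retirement means attempting to return to state 1 and staying there. The expected reward from state 2 onward is at least $Tu(\mu)-K\log^2T$.

The posterior mean of $u(\theta_1)$ is $u(\mu)+p^2V/2$. Also $V\le\mu(1-\mu)/(\phi(\hat z)\sqrt T)$, and $\mu$ and $\hat z$ converge to $\theta_1$ in probability. By bounded convergence,

$$\limsup\frac D{\sqrt T}\le\int_0^{z^*}\Big[\phi(z)(u(z)-z)+\frac{p^2z(1-z)}{2\phi(z)}\Big]dz.$$

The infimum over $\phi$ is $B$. Q.E.D.

### B. A Process with Shared Parameters

The assumption that each transition has its own independent parameter will now be dropped. Fix $J\ge2$, and let $\theta_1,\theta_2$ be independent and uniform. The system passes through states $1,\dots,J$ in order. In state $j$ the decision maker may advance, for no reward, or take an observation and stay. An observation pays $-1$ or $-2$, the former with probability $\theta_1$ for odd $j$ and $\theta_2$ for even $j$. From state $J$ he advances to one of two absorbing states of his choice, which pay Bernoulli rewards with means $\theta_1$ and $\theta_2$.

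**Theorem 6.2.** For this process and large $T$,

$$cT^{\alpha}\le\tfrac23T-v\le KT^{\alpha}\log T,\qquad \alpha=\frac1{3-2^{2-J}}.$$

Thus the exponents $1/2,\ 2/5,\ 4/11,\ 8/23,\dots$ all occur.

Proof. Use the timing of Chapter III, with $G=E\max(\theta_1,\theta_2)=2/3$. Let $N_j$ be the number of observations in state $j$, and put $N=\sum N_j$ and $\Delta=|\theta_1-\theta_2|$. Then $D(\sigma)$ lies between

$$EN+T\,E[\Delta;\ \text{the worse absorbing state is entered}]$$

and three times this quantity. Termination precedes absorption with probability $EN/T$, so

$$D(\sigma)\ge T\,E[\Delta;\ \text{the better absorbing state is not entered}]. \tag{6.2}$$

Put $\xi_j=2-2^{1-j}$. Then $\xi_0=0$, $\xi_j=1+\xi_{j-1}/2$ and $\alpha=1/(1+\xi_{J-1})$.

For the upper bound put $n_j=\lceil T^{\alpha\xi_j}\rceil$ and $d_j=4\sqrt{(\log T)/n_j}$. Take $n_1$ observations in state 1. In state $j\ge2$, if no decision has been made, take $n_{j-1}$ observations and compare their mean with that of the last $n_{j-1}$ observations in state $j-1$. If the means differ by more than $d_{j-1}$, or if $j=J$, decide for the larger and observe no more. Otherwise take $n_j$ further observations and advance.

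By Hoeffding's inequality, outside an event of probability $KT^{-2}$ every comparison is accurate to half its threshold. Indecision in state $j$ then requires $\Delta\le2d_{j-1}$, and its expected cost is at most $Kn_jd_{j-1}\le KT^\alpha\sqrt{\log T}$. A wrong decision requires $\Delta\le d_{J-1}$, and its expected cost is at most $KTd_{J-1}^2\le KT^\alpha\log T$.

For the lower bound fix a strategy and a small $\epsilon>0$, and now put

$$H=\frac{D(\sigma)+1}{\epsilon^2},\qquad n_j=H^{\xi_j},\qquad \delta_j=\frac{\epsilon}{\sqrt{n_j}}.$$

Let $F_j$ be the event that $N_i\le n_i$ for all $i\le j$. Let $Q_0$ be the law of the history when $\theta_1=\theta_2$ is uniform on $[1/4,3/4]$. Obtain $Q_j$ by shifting the parameter that is not observed in state $j$ by an amount uniform on $[-\delta_{j-1},\delta_{j-1}]$.

On $F_{j-1}$ that parameter has been observed at most $Jn_{j-1}$ times by the end of state $j$. The parameters under $Q_j$ have density at most $K/\delta_{j-1}$. By (2.1) and Markov's inequality,

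$$Q_0(F_{j-1}\setminus F_j)\le K\epsilon+Q_j(N_j>n_j)\le K\epsilon+\frac{KD(\sigma)}{\delta_{j-1}n_j}\le K\epsilon.$$

Hence $Q_0(F_{J-1})\ge1-K\epsilon$.

Finally, shift the parameter that is not observed in state $J$ by $w$ or by $-w$, where $0<w\le\delta_{J-1}$. On $F_{J-1}$, and up to the choice of an absorbing state, each resulting law is within $K\epsilon$ of $Q_0$. The better absorbing state differs in the two cases. For small $\epsilon$, the two probabilities of failing to enter it therefore have sum at least $1/2$. Integrating in (6.2) gives $D(\sigma)\ge cT\delta_{J-1}^2$. Thus $H^{1+\xi_{J-1}}\ge cT$, which is the lower bound. Q.E.D.

## VII. LITERATURE CITED

1. Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. Advances in Neural Information Processing Systems 36. arXiv:2306.09136. 2023.

2. Bickel, P. J. and Yahav, J. A. Asymptotically pointwise optimal procedures in sequential analysis. Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability 1: 401-413. 1967.

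3. Blackwell, D. Discrete dynamic programming. Annals of Mathematical Statistics 33: 719-726. 1962.

4. Boone, V. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064. 2025.

5. Boone, V. and Maillard, O.-A. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013. 2025.

6. Chernoff, H. Sequential tests for the mean of a normal distribution. Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability 1: 79-91. 1961.

7. de Alfaro, L. Formal verification of probabilistic systems. Ph.D. dissertation. Stanford, California, Stanford University. 1997.

8. Diaconis, P., Khare, K., and Saloff-Coste, L. Gibbs sampling, exponential families and orthogonal polynomials. Statistical Science 23: 151-178. 2008.

9. Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research 7: 1079-1105. 2006.

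10. Fruit, R., Pirotta, M., and Lazaric, A. Near optimal exploration-exploitation in non-communicating Markov decision processes. Advances in Neural Information Processing Systems 31. arXiv:1807.02373. 2018.

11. Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization 35: 715-743. 1997.

12. Karni, E. and Schwartz, A. Search theory: the case of search with uncertain recall. Journal of Economic Theory 16: 38-52. 1977.

13. Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics 15: 1091-1114. 1987.

14. Martin, J. J. Bayesian decision problems and Markov chains. New York, Wiley. 1967.

15. Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. Annals of Statistics 44: 660-681. 2016.

16. Puterman, M. L. Markov decision processes: discrete stochastic dynamic programming. New York, Wiley. 1994.

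17. Rosenberg, D., Solan, E., and Vieille, N. Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics 30: 1178-1193. 2002.

18. Thompson, W. R. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. Biometrika 25: 285-294. 1933.

19. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.
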